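# The limits of consistent estimation in stationary birth–and–growth processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pictures $X$ and $Y=(X+G)\cup B$ of a birth–and–growth process are observed through an expanding window. The set $X$ is stationary and ergodic. The growth $G$ is deterministic, compact, regular closed and maximal. The nucleation $B$ is stationary, ergodic and independent of $X$. Let $K$ be a finite union of convex bodies. We prove that the probability that $B$ hits $K$ can be estimated consistently, for all such $B$, if and only if the following holds: for each compact subset of the interior of $K$, the translations that place it outside $X+G$ almost surely meet every Bohr set. One estimator is strongly consistent in all these cases, and it uses neither the law of $X$ nor a bound on $G$. We also find the exact condition for consistency of the ratio estimator of Aletti, Bongiorno and Capasso, which can fail under their hypotheses. Finally, without a known bound, no estimator of a possibly disconnected growth is always consistent.

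## Introduction

When a material crystallizes, new nuclei can be seen only in the space that older crystals have left free. Inference on the nucleation is therefore an extrapolation from that space. In models of Johnson–Mehl type (cf. [15]) a Poisson assumption justifies the extrapolation. A more general description, based on Minkowski sums, is developed in [3]. There, two consecutive pictures are related by $Y=(X+G)\cup B$, where $G$ is the growth and the random closed set (RaCS) $B$ is the nucleation.

Aletti, Bongiorno and Capasso [1] study the statistics of this model (see [2] for fuzzy sets; all our references to statements are to [1]). They estimate $G$ by Minkowski subtraction, given a bounded set known to contain it. They then estimate $Q_B(K)=\mathbb P(B\cap K=\emptyset)$ by an empirical version of $Q_Y(K)/Q_{X+G}(K)$. Their Theorem 1.17 asserts strong consistency when $B$ is stationary, ergodic and independent of $X$ and $G$.

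Related questions have been studied for time series. Ratio corrections for missing observations appear in [16]. Blum and Eisenberg [4] show that prescribed weights satisfy the mean ergodic theorem exactly when they equidistribute in the Bohr compactification, and averages along random sampling schemes are treated in [12]. The filtering problems of [8, 9, 11] ask for the trajectory of a corrupted signal. Here the target is the law of the hidden set, all estimators are allowed, and the hiding set depends on the unknown $G$.

This paper determines how far the two consistency statements of [1] can be taken, for stationary $X$, deterministic maximal $G$ and independent ergodic $B$. The main result is Theorem 5.3. For ergodic $X$, regular closed $G$ and a finite union $K$ of convex bodies, it gives a necessary and sufficient condition for $Q_B(K)$ to be estimable: the free positions of each compact subset of $\operatorname{Int}K$ must be *dense* in the Bohr compactification. When the condition fails, we construct two nucleations that, with positive probability, cannot be told apart even in the whole space. This can happen when $X+G$ covers an arbitrarily small fraction of space. When it holds, a single estimator is strongly consistent. That estimator involves a search through a countable list, and we claim no rate for it.

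The ratio estimator needs more, namely that the spectral measure of the free positions has no atom away from the origin. In particular, Theorem 1.17 of [1] is false as stated.

Section 1 collects the ergodic and geometric tools, and Section 2 fixes the model. Section 3 shows that the known bound on $G$ cannot be removed. Section 4 treats the ratio estimator. Section 5 proves the lower bound, builds the matching estimator, and applies both to the whole hitting function and to several time steps.

## 1 Preliminary results

We work in $\mathbb R^d$, $d\ge1$. Let $D_r$ be the closed ball of radius $r$ about the origin, $|A|$ the Lebesgue measure of $A$, and $\delta_H$ the Hausdorff distance. Put $\check A=-A$ and $A\ominus\check C=\{v:v+C\subseteq A\}$. For a RaCS $X$ and a compact set $C$, let
$$Q_X(C)=\mathbb P(X\cap C=\emptyset),\qquad V_X(C)=\{v:(C+v)\cap X=\emptyset\}.$$
Thus $1-Q_X$ is the hitting function. The open set $V_X(C)$ is the set of *free positions* of $C$. A stationary RaCS is *ergodic* if its law is ergodic under the shifts $\tau_vX=X-v$.

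Write $e(t)=\exp(2\pi\mathrm it)$ and $\widehat\nu(\xi)=\int e(\xi\cdot v)\,\nu(dv)$. For $R\in\mathbb N$, let $u_R$ be the uniform law on $[-R,R]^d$.

We use the following standard facts about a measurable measure preserving action $(\tau_v)_{v\in\mathbb R^d}$ on a standard probability space and a bounded measurable $f$.

* *Ergodic theorem* (see [6, §12.2]). The averages of $f\circ\tau_v$ over increasing compact convex sets with inradius tending to infinity converge a.s. to the projection of $f$ on the invariant functions.
* *Spectral theorem.* There is a finite measure $\sigma_f$ with $\widehat\sigma_f(v)=\mathbb E[(f\circ\tau_v)\bar f]$. For each finite signed measure $\nu$,
$$\mathbb E\Big|\int f\circ\tau_v\,\nu(dv)\Big|^2=\int|\widehat\nu|^2\,d\sigma_f.\tag{1}$$
The atom $\sigma_f\{\xi\}$ is the squared norm of the projection of $f$ on the eigenspace $\{\phi:\phi\circ\tau_v=e(\xi\cdot v)\phi\text{ for all }v\}$.
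* For an ergodic action the eigenvalues form a countable set $\Gamma$. Each eigenspace is spanned by one function $\phi_\gamma$ of modulus one, and these functions are orthonormal.

We write $\sigma_{X,C}$ for the spectral measure of $\mathbf 1\{X\cap C=\emptyset\}$. It is symmetric and has mass at most one.

A *body* is a finite non-empty union of compact convex sets with non-empty interior.

**Proposition 1.1.** *Let $K$ be a body and $K_k=K\ominus D_{1/k}$. Then $Q_B(K_k)\downarrow Q_B(K)$ for every stationary RaCS $B$.*

**Proof.** Since $K_k\uparrow\operatorname{Int}K$, it suffices to show that $B$ has probability zero of hitting a given convex body $M$ while missing its interior. We may assume $D_r\subseteq\operatorname{Int}M$ for some $r>0$.

Let $N$ be the set of $v$ such that $B$ hits $M+v$ and misses $\operatorname{Int}M+v$. Take $v\in N$ and $x\in M$ with $v+x\in B$. For $0<t\le1$ and $v'\in v+tx+D_{tr}$,
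$$v+x-v'\in(1-t)x+D_{tr}\subseteq\operatorname{Int}M,$$
so $v'\notin N$. Hence no point of $N$ is a density point of $N$, and $|N|=0$. Fubini's theorem and stationarity give $\mathbb P(0\in N)=0$. ∎

The next proposition is a form of Bourgain's uniform Wiener–Wintner theorem [5]. We include the usual van der Corput proof for the version we need.

**Proposition 1.2.** *For an ergodic action and a bounded $f$, almost surely*
$$\limsup_{R\to\infty}\ \sup_{\xi}\Big|\int f(\tau_v\omega)e(\xi\cdot v)\,u_R(dv)\Big|\le\sup_{\gamma\in\Gamma}|\langle f,\phi_\gamma\rangle|.$$

**Proof.** Denote the supremum on the left by $m_R(f)$ and the one on the right by $b$. Given $\delta>0$, write $f=p+r$, where $p=\sum_{\gamma\in\Gamma_0}\langle f,\phi_\gamma\rangle\phi_\gamma$ and the finite set $\Gamma_0$ is so large that $\sum_\xi\sigma_r\{\xi\}^2\le\delta^4$.

For $p$, the integral is a.s. equal to $\sum_{\Gamma_0}\langle f,\phi_\gamma\rangle\phi_\gamma(\omega)\widehat u_R(\xi+\gamma)$ for all $\xi$. We have $|\widehat u_R|\le1$, and $\widehat u_R\to0$ uniformly outside any neighbourhood of the origin. A small enough neighbourhood contains at most one of the points $\xi+\gamma$. Hence $\limsup m_R(p)\le b$.

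For $r$, fix $L\in\mathbb N$. Replacing $u_R$ by $u_R*u_L$ changes the integral by $O(L/R)$, uniformly in $\xi$. After this replacement, the Cauchy–Schwarz inequality bounds its squared modulus by
$$\iint\Big|\int r(\tau_{v+s}\omega)\overline{r(\tau_{v+t}\omega)}\,u_R(dv)\Big|\,u_L(ds)u_L(dt).$$
This does not depend on $\xi$. By the ergodic theorem, Fubini's theorem and dominated convergence, it tends a.s. to $\iint|\widehat\sigma_r(s-t)|\,u_L(ds)u_L(dt)$. The square of this limit is at most
$$\iint|\widehat\sigma_r(s-t)|^2u_L(ds)u_L(dt)=\iint|\widehat u_L(\xi-\xi')|^2\sigma_r(d\xi)\sigma_r(d\xi'),$$
which tends to $\sum_\xi\sigma_r\{\xi\}^2$ as $L\to\infty$. So $\limsup m_R(r)\le\delta$. Let $\delta\to0$ along a sequence. ∎

Let $\|t\|$ be the distance from $t$ to $\mathbb Z$. A *Bohr set* is a set
$$\{v:\|\xi_j\cdot v\|<\eta,\ j=1,\dots,m\},\qquad \xi_j\in\mathbb R^d,\ \eta>0.$$
Recall that a Bohr set meets every ball of sufficiently large radius.

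Let $\mathcal M$ be the countable family of probability measures whose densities are finite positive rational combinations of indicators of dyadic cubes.

**Definition 1.3.**

1. A compact set $C$ is *visible* in a stationary RaCS $Z$ if $\mathbb P(V_Z(C)\cap U\ne\emptyset)=1$ for every Bohr set $U$.
2. A pair $(\mu,R)\in\mathcal M\times\mathbb N$ is *$\varepsilon$–balanced* if $R\ge1/\varepsilon$ and $\sup_\xi|\widehat\mu(\xi)-\widehat u_R(\xi)|\le\varepsilon$.
3. An open set $V$ is *ample* if for each $\varepsilon>0$ some $\varepsilon$–balanced pair has $\operatorname{supp}\mu\subseteq V$.

By (1), averaging with a balanced measure is close in mean square to averaging over a full cube, for all stationary fields bounded by one. The following proposition obtains such measures from a condition that only asks certain sets to intersect. Its separation argument is of the kind used in the theory of van der Corput sets [10, 18].

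**Proposition 1.4.** *If $Z$ is stationary and ergodic and $C$ is visible in $Z$, then $V=V_Z(C)$ is a.s. ample.*

**Proof.** We work on the space of closed sets with the law of $Z$. Let $A=\{Z\cap C=\emptyset\}$, so that $\tau_vZ\in A$ means $v\in V$. As $V$ is open and a.s. non-empty, stationarity gives $\mathbb P(A)>0$. Let $\mathcal D$ be the convex set of bounded $w\ge0$ that vanish outside $A$ and have $\mathbb Ew=1$.

*Step 1.* We show that
$$\inf_{w\in\mathcal D}\ \sup_{\gamma\in\Gamma}|\langle w-1,\phi_\gamma\rangle|=0.\tag{2}$$
By Bessel's inequality, the families $(\langle w-1,\phi_\gamma\rangle)_\gamma$ form a convex subset of $c_0(\Gamma)$. If (2) fails, the Hahn–Banach theorem gives $(c_\gamma)\in\ell^1(\Gamma)$ and $\delta>0$ such that $\psi=\operatorname{Re}\sum c_\gamma\phi_\gamma$ satisfies
$$\mathbb E[w\psi]\le\mathbb E\psi-\delta\qquad(w\in\mathcal D).$$
Taking normalized indicators for $w$, we get $\psi\le\mathbb E\psi-\delta$ a.s. on $A$.

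The random function $\Psi(v)=\operatorname{Re}\sum c_\gamma\phi_\gamma e(\gamma\cdot v)$ is continuous, and $\Psi(v)=\psi\circ\tau_v$ a.s. for each $v$. So a.s. $\Psi\le\mathbb E\psi-\delta$ at the rational points of $V$, and hence on all of $V$.

On the other hand, the deterministic set $\{v:\sum|c_\gamma||e(\gamma\cdot v)-1|<\delta\}$ contains a Bohr set $U$. On the event $\{\psi\ge\mathbb E\psi\}$, which has positive probability, $\Psi>\mathbb E\psi-\delta$ throughout $U$. Then $V\cap U=\emptyset$, contrary to visibility.

*Step 2.* Choose $w$ for which the supremum in (2) is less than $\varepsilon/2$, and put $\nu_R(dv)=w(\tau_vZ)u_R(dv)$. This measure is carried by $V$, and its mass tends to one a.s. By Proposition 1.2, a.s. $\sup|\widehat\nu_R-\widehat u_R|<\varepsilon/2$ for all large $R$.

Fix a large $R$ and normalize $\nu_R$. The result is an absolutely continuous probability carried by the open set $V$. It is therefore a limit in total variation of members of $\mathcal M$ supported in $V$. This yields an $\varepsilon$–balanced pair. ∎

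**Remark 1.5.** As $\varepsilon\to0$, the Fourier transforms of $\varepsilon$–balanced measures tend to zero at every $\xi\ne0$. So these measures converge to Haar measure on the Bohr compactification of $\mathbb R^d$, and ample sets are dense there. For ergodic $Z$, visibility of $C$ is thus equivalent to almost sure density of $V_Z(C)$ in the Bohr compactification. If $\Gamma=\{0\}$, as for mixing sets, then (2) holds whenever $\mathbb P(A)>0$, and visibility reduces to $Q_Z(C)>0$.

We say that a closed set *has large holes* if its complement contains balls of every radius.

**Corollary 1.6.** *If a stationary RaCS $Z$ a.s. has large holes, then $V_Z(C)$ is a.s. ample for each compact $C$.*

**Proof.** By ergodic decomposition we may assume $Z$ ergodic. The set $V_Z(C)$ contains balls of every radius, so it meets every Bohr set. Apply Proposition 1.4. ∎

## 2 A stationary birth–and–growth process

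The process of [1] is
$$\Theta_0=B_0,\qquad\Theta_m=(\Theta_{m-1}+G_m)\cup B_m.\tag{3}$$
We consider one step and write it as
$$Z=X+G,\qquad Y=Z\cup B.$$
Different growths can give the same $Y$. As in [1], the ambiguity is removed by taking the maximal one, $Y\ominus\check X$. Our assumptions are the following.

**(H-1)** $X$ is stationary. The set $G$ is deterministic, compact and regular closed (the closure of its interior). It contains the origin, and $Z\ominus\check X=G$ a.s.

**(H-2)** $B$ is stationary, ergodic and independent of $X$.

**(H-3)** $Y\ominus\check X=G$ a.s.

**Definition 2.1.** A pair $(X,G)$ satisfying (H-1) is a *background*. It is *ergodic* if $X$ is ergodic, in which case $Z$ is ergodic too. A nucleation $B$ satisfying (H-2) and (H-3) is *admissible*.

We fix increasing compact convex windows $W_n$ such that every bounded set lies in some $W_n$. An *estimator* is a sequence of measurable functions of the data $(X\cap W_n,Y\cap W_n)$.

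The next criterion will show that the nucleations we construct are admissible. Its second conclusion is assumption (A-3) of [1].

**Proposition 2.2.** *Let $(X,G)$ be a background and let $B$ satisfy (H-2). Suppose there is $r>0$ such that, for every deterministic unbounded sequence $(x_j)$, a.s. some $x_j+D_r$ misses $B$. Then $B$ is admissible, and $B\ominus\check X=\emptyset$ a.s.*

**Proof.** Let $D$ be a closed ball with rational centre and rational radius in $(0,r]$. Put $X_D=\{x\in X:(x+D)\cap Z=\emptyset\}$. By Poincaré recurrence, $X_D$ is a.s. empty or unbounded. In the second case, conditioning on $X$ shows that a.s. some $x\in X_D$ has $(x+D)\cap B=\emptyset$. Then $D$ misses $Y\ominus\check X$.

If $g\notin G$, then by (H-1) some $x\in X$ has $x+g\notin Z$. So $g$ lies in one of the countably many balls $D$ with $X_D\neq\emptyset$. This proves $Y\ominus\check X\subseteq G$, and the opposite inclusion is clear.

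Since $G$ is bounded, (H-1) forces $X\ne\emptyset$ a.s. The same argument with $X$ in place of $X_D$ now gives the second assertion. ∎

## 3 Estimators of $G$

The first growth estimator of [1], computed with the bound $D_k$, is
$$\widehat G_{n,k}=\{g\in D_k:\ g+(X\cap(W_n\ominus D_k))\subseteq Y\}.$$

**Proposition 3.1** (See [1, Proposition 1.8]). *Under (H-3), if $G\subseteq D_k$, then the compact sets $\widehat G_{n,k}$ a.s. decrease to $G$ as $n\to\infty$. In particular, they eventually lie in any given neighbourhood of $G$.*

One might hope to let $k$ grow with $n$, or to choose it from the data. This is impossible, even without nucleation. The proof uses the classical link between consistent estimation and limits of continuous functions (cf. [13]).

**Theorem 3.2.** *For every estimator $\widehat G_n$ with non-empty compact values there is an ergodic background $(X,G)$ such that, with $B=\emptyset$, the distance $\delta_H(\widehat G_n,G)$ does not tend to zero in probability.*

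**Proof.** Let $\mathcal P$ be the compact metrizable space of stationary laws on $\{0,1\}^{\mathbb Z}$, viewed as laws of random sets $S\subseteq\mathbb Z$. For $P\in\mathcal P$, take independent $S_1,\dots,S_d$ with law $P$ and an independent $\theta$ uniform on $[0,1)^d$. With $I=[-\frac18,\frac18]^d$, put
$$X=\theta+(S_1\times\dots\times S_d)+I,\qquad Y=X+\{0,1\}^d+I.$$
The data in $W_n$ depend only on $\theta$ and finitely many coordinates of the $S_i$. Hence
$$p_n(P)=\mathbb P(\widehat G_n\subseteq[-2,2]^d)$$
is continuous on $\mathcal P$.

Suppose $P$ is ergodic and $S\neq\emptyset$ a.s. Then $X$ is stationary and ergodic, because each coordinate shift acts ergodically on its own factor. Let
$$J(P)=\{j\in\mathbb Z:S+j\subseteq S+\{0,1\}\text{ a.s.}\}.$$
The components of $X$ and $Y$ are translates of $I$ and $2I$, centred at points of $\theta+\mathbb Z^d$. It follows that a.s.
$$Y\ominus\check X=J(P)^d+I=:G_P,\qquad Y=X+G_P.$$
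So $(X,G_P)$ is an ergodic background whenever $J(P)$ is finite. Assume that $\widehat G_n$ is consistent for all these backgrounds.

*First family.* Let $\mathcal E$ be the set of ergodic laws of full support. The ergodic laws form a dense $G_\delta$ in $\mathcal P$ [17], and charging a given cylinder is an open dense condition. So $\mathcal E$ is a dense $G_\delta$. Under $P\in\mathcal E$, the set $S$ has points arbitrarily far from all its other points. Thus $J(P)=\{0,1\}$, and $p_n(P)\to1$.

*Second family.* Let $w$ be a word of length $\ell$ ending in $100$. Let $P_w$ be the stationary law of a concatenation of independent blocks, each equal to $w$ or $w0$ with probability $\frac12$. This is a function of an irreducible finite Markov chain with cycles of lengths $\ell$ and $\ell+1$, so it is mixing. Therefore $P_w(0\in S,\ j-1\notin S,\ j\notin S)>0$ for all large $|j|$, and $J(P_w)$ is finite.

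Each $s\in S$ is repeated in the next block, at $s+\ell$ or $s+\ell+1$. Thus $\ell+1\in J(P_w)$, and $p_n(P_w)\to0$.

The laws $P_w$ are dense in $\mathcal P$. Indeed, any ergodic law is approached by taking for $w$ a long initial segment of a generic sequence, followed by $100$. So each open set $\bigcup_{n\ge m}\{p_n<\frac12\}$ is dense. By Baire's theorem, some $P\in\mathcal E$ belongs to all of them. This contradicts $p_n(P)\to1$. ∎

**Remark 3.3.** Disconnected growths are essential here. Let $k_n\to\infty$ with $D_{2k_n}\subseteq W_n$. For each fixed large $m$, compactness and (H-3) give $\widehat G_{n,k_n}\cap D_m\to G$, and these sets eventually contain $G$. So if $G$ is connected, the component of the origin in $\widehat G_{n,k_n}$ is consistent.

## 4 The ratio estimator

Let $W_n'$ be the erosion of $W_n$ by a fixed compact set. The estimator (1.13) of [1] is
$$\widetilde Q_n(K)=\frac{|V_Y(K)\cap W_n'|}{|V_{X+\widehat G_n}(K)\cap W_n'|}.$$
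Here $\widehat G_n$ is either growth estimator of [1], computed with a correct bound. We only use that $\widehat G_n\supseteq G$ and $\delta_H(\widehat G_n,G)\to0$ a.s.

**Theorem 4.1.** *Let $(X,G)$ be an ergodic background and $K$ a non-empty compact set with $Q_Z(K)>0$. For admissible $B$, the ratio $\widetilde Q_n(K)$ converges a.s. to a random variable with mean $Q_B(K)$ and variance*
$$Q_Z(K)^{-2}\sum_{\xi\ne0}\sigma_{Z,K}\{\xi\}\,\sigma_{B,K}\{\xi\}.\tag{4}$$
*It is consistent for all admissible $B$ if and only if $\sigma_{Z,K}$ has no atom outside the origin.*

**Proof.** Divide numerator and denominator by $|W_n'|$. For each $\delta>0$, eventually
$$V_Z(K+D_\delta)\subseteq V_{X+\widehat G_n}(K)\subseteq V_Z(K).$$
Since $Q_Z(K+D_\delta)\uparrow Q_Z(K)$ as $\delta\downarrow0$, the denominator tends a.s. to $Q_Z(K)$.

The numerator tends a.s. to a variable with mean $Q_Z(K)Q_B(K)$ and second moment $\sigma_{Y,K}\{0\}$. By independence $\sigma_{Y,K}=\sigma_{Z,K}*\sigma_{B,K}$, so
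$$\sigma_{Y,K}\{0\}=\sum_\xi\sigma_{Z,K}\{\xi\}\sigma_{B,K}\{\xi\}.$$
The term $\xi=0$ is the squared mean. This proves (4) and the sufficiency.

Now suppose $\sigma_{Z,K}\{\xi\}>0$ for some $\xi\ne0$. Put $M=K+D_1$ and choose an integer $N$ so large that $\beta=|\int_Me(\xi\cdot x/N)\,dx|>0$. Independently of $X$, take $t$ uniform on $\mathbb R/\mathbb Z$ and, given $t$, a Poisson process $\Pi$ with intensity $1+\cos2\pi(t+\xi\cdot x/N)$. Let $B=\Pi+D_1$.

A Cox process with stationary ergodic directing measure is ergodic [6, §12.3], so (H-2) holds. Given $t$, well separated unit balls miss $B$ independently, each with probability at least $\exp(-2|D_2|)$. So $B$ is admissible by Proposition 2.2.

For a constant $t_0$,
$$\mathbb P(B\cap K=\emptyset\mid t)=\exp\big(-|M|-\beta\cos2\pi(t+t_0)\big).$$
The $N$th Fourier coefficient of this function has modulus
$$\exp(-|M|)\sum_{j\ge0}\frac{(\beta/2)^{N+2j}}{j!\,(N+j)!}>0.$$
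The shift $\tau_v$ sends $t$ to $t+\xi\cdot v/N$, so $e(Nt)$ is an eigenfunction with eigenvalue $\xi$. Hence $\sigma_{B,K}\{\xi\}>0$, and (4) is positive. ∎

**Example 4.2.** Let $S,S'\subseteq\mathbb Z^d$ retain each site independently with probability $\frac12$. Let $\theta,\theta'$ be uniform on $[0,1)^d$, with all four independent. Put
$$X=\theta+S+D_{1/8},\qquad G=K=D_{1/8},\qquad B=\theta'+S'+D_{1/4}.$$
Almost surely $S+j\subseteq S$ only for $j=0$, so $(X,G)$ is an ergodic background. Proposition 2.2 applies to $B$ with $r=\frac18$. All hypotheses of [1, Theorem 1.17] hold, and $Q_Y(C)>0$ for every compact $C$.

However, $\mathbb P(Z\cap K=\emptyset\mid\theta)=1-\frac12\mathbf 1\{\theta\in\mathbb Z^d+D_{3/8}\}$ is not constant. So $\sigma_{Z,K}=\sigma_{B,K}$ has an atom in $\mathbb Z^d\setminus\{0\}$, and $\widetilde Q_n(K)$ has a non-constant limit. The proof in [1] applies an ergodic estimate to $Y$, but a union of independent ergodic sets need not be ergodic.

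## 5 Hitting function associated to $B$

If $Q_Z(K)>0$, the law of $(X,Y)$ determines $Q_B(K)=Q_Y(K)/Q_Z(K)$. We first show that a single realization may nevertheless fail to determine it. The construction encodes information in the parity of a cluster, as in the secret sharing schemes of Naor and Shamir [14]. The clusters are placed so that, with positive probability, $Z$ hides a part of every one.

**Proposition 5.1.** *Let $(X,G)$ be a background and $K$ a compact set. Suppose that some compact $C\subseteq\operatorname{Int}K$ is not visible in $Z$. Then there are admissible nucleations $B^0,B^1$, both unions of disjoint balls of one radius, and constants $\Delta,p>0$ with the following property. For every measurable function $\widehat Q$ of the two entire pictures,*
$$\sum_{a=0,1}\mathbb P\Big(\big|\widehat Q(X,Z\cup B^a)-Q_{B^a}(K)\big|\ge\Delta/2\Big)\ge p.\tag{5}$$

**Proof.** *Step 1: a finite pattern.* The set $C$ is non-empty, since the empty set is visible. Choose $\delta>0$ with $C+D_{2\delta}\subseteq K$.

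As $G$ is compact and regular closed, finitely many balls of radius $\delta/2$ centred in $\operatorname{Int}G$ cover it. So there is a deterministic $s\in(0,\delta/2)$ such that, for each $z\in Z$, the set $Z\cap(z+D_\delta)$ contains a closed ball of radius $s$. Put
$$h=s/\sqrt d,\qquad\rho=h/4,\qquad F=h\mathbb Z^d\cap(C+D_\delta).$$
Then $F$ has $q\ge2$ points, and $F+D_\delta\subseteq K$. We claim that
$$v\notin V_Z(C)\quad\Longrightarrow\quad v+f+D_\rho\subseteq Z\ \text{ for some }f\in F.\tag{6}$$
Indeed, take $z\in Z\cap(C+v)$ and a ball $y+D_s\subseteq Z\cap(z+D_\delta)$. Some $f\in h\mathbb Z^d$ lies within $s/2$ of $y-v$. Then $v+f+D_\rho\subseteq y+D_s$, and $f\in C+D_\delta$.

*Step 2: the germs.* By hypothesis there is a Bohr set
$$U=\{v:\|\xi_j\cdot v\|<2\eta,\ j\le m\}$$
with $\mathbb P(V_Z(C)\cap U=\emptyset)>0$. Let $L=3\operatorname{diam}K$ and $\mathbb T=\mathbb R/\mathbb Z$. Define
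$$\chi:\mathbb R^d\to\mathbb T^m\times\mathbb T^d,\qquad\chi(v)=(\xi_1\cdot v,\dots,\xi_m\cdot v,\ v/L).$$
Let $\mathbb H$ be the closure of its image. Independently of $X$, take $t=(t',t'')$ with Haar law on $\mathbb H$, and put
$$\Lambda=\{v:\ t''+v/L=0\text{ in }\mathbb T^d,\ \ \|t_j'+\xi_j\cdot v\|<\eta\text{ for }j\le m\}.$$
This set lies in a translate of $L\mathbb Z^d$. Replacing $t$ by $t+\chi(u)$ replaces $\Lambda$ by $\Lambda-u$. Translations by a dense subgroup act ergodically on $\mathbb H$, so $\Lambda$ is stationary and ergodic.

If $t$ lies in a small neighbourhood of zero, then $\Lambda\subseteq U$ and $\Lambda$ has a point near the origin. Hence $\mathbb P(\Lambda\subseteq U)>0$, and $\Lambda$ has intensity $\lambda>0$.

*Step 3: the nucleations.* Fix $a\in\{0,1\}$. Give the points $v\in\Lambda$ independent marks $M_v$, uniform among the subsets of $F$ whose cardinality is congruent to $a$ modulo 2. The marks are independent of $X$. Put
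$$B^a=\bigcup_{v\in\Lambda}(v+M_v+D_\rho).$$
Independent marking preserves stationarity and ergodicity, so (H-2) holds. For either parity,
$$M_v\cap F'\text{ is uniform among the subsets of }F'\text{ whenever }F'\subsetneq F.\tag{7}$$

The balls $v+f+D_\rho$, with $v\in\Lambda$ and $f\in F$, are at mutual distance at least $h/2$. A ball of radius $h/8$ meets at most one of them, and by (7) that one is absent with probability $\frac12$. Given $\Lambda$, distant balls involve independent marks. So $B^a$ is admissible by Proposition 2.2.

*Step 4: the hitting probabilities differ.* For $v\in\mathbb R^d$ let
$$F_v=\{f\in F:(v+f+D_\rho)\cap K\ne\emptyset\}.$$
If $F_v\neq\emptyset$, then $v\in D_{\operatorname{diam}K}$. At most one point of $\Lambda$ lies in that ball. Writing $M^a$ for a mark of parity $a$, Campbell's formula gives
$$1-Q_{B^a}(K)=\lambda\int\mathbb P(M^a\cap F_v\ne\emptyset)\,dv.$$
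If $F_v\ne F$, the integrand does not depend on $a$, by (7). If $F_v=F$, it equals $1-2^{1-q}$ for $a=0$ and $1$ for $a=1$. Since $F_v=F$ for all $v\in D_\delta$,
$$\Delta:=Q_{B^0}(K)-Q_{B^1}(K)\ge\lambda2^{1-q}|D_\delta|>0.$$

*Step 5: the parity is hidden.* By independence, the event
$$\{V_Z(C)\cap U=\emptyset\}\cap\{\Lambda\subseteq U\}$$
has probability $p>0$. Condition on a value of $(X,\Lambda)$ in this event. By (6), each $v\in\Lambda$ has some $f_v\in F$ with $v+f_v+D_\rho\subseteq Z$. So $Z\cup B^a$ depends on the marks only through the sets $M_v\setminus\{f_v\}$. By (7), its conditional law is the same for both parities.

The two laws of $(X,Z\cup B^a)$ therefore dominate a common measure of mass $p$. No number is at distance less than $\Delta/2$ from both $Q_{B^0}(K)$ and $Q_{B^1}(K)$. This gives (5). ∎

### A balanced estimator

We now average over free positions with weights that match the uniform law at all frequencies, in the spirit of calibration in survey sampling [7]. There is one difficulty. The free positions depend on $G$, and the estimates of $G$ depend on $B$, whereas (1) requires weights independent of $B$. We therefore prepare countably many weights from $X$ alone, with summable errors, and use the estimates of $G$ only to select among them.

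Fix compact sets $C_1\subseteq C_2\subseteq\dots\subseteq K$. Enumerate as $(k_i,H_i)_{i\ge1}$ all pairs in which $k_i$ is a positive integer and $H_i$ is a finite union of closed dyadic cubes with $0\in H_i$. Fix also an enumeration of $\mathcal M\times\mathbb N$.

For each $i$, let $(\mu_i,R_i)$ be the first $2^{-i}$–balanced pair $(\mu,R)$ for which $X$ misses the compact set
$$\operatorname{supp}\mu+C_{k_i}+\check H_i.\tag{8}$$
Equivalently, $\operatorname{supp}\mu\subseteq V_{X+H_i}(C_{k_i})$. If there is such a pair, call $i$ *active*. All this depends on $X$ only.

An active index $i\le n$ is *ready at step $n$* if both of the following hold:

* $W_n$ contains the set (8) for $(\mu_i,R_i)$ and for all earlier $2^{-i}$–balanced pairs;
* $\widehat G_{n,k_i}\subseteq H_i$.

Readiness can be decided from the data: scan the $2^{-i}$–balanced pairs until (8) either leaves $W_n$ or misses $X$. Among the ready indices with largest $k_i$, let $i(n)$ be the smallest. Define
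$$Q_n^*=\mu_{i(n)}\big(V_Y(C_{k_{i(n)}})\big),\tag{9}$$
with $Q_n^*=0$ if no index is ready. Since $0\in H_i$, the right side of (9) involves $Y$ only inside $W_n$. So $Q_n^*$ is an estimator. It uses neither the law of $X$ nor a bound on $G$.

**Proposition 5.2.** *Let $(X,G)$ be a background. Suppose that for each $k$ there is $\delta>0$ such that $V_Z(C_k+D_\delta)$ is a.s. ample. If $B$ is admissible and $Q_B(C_k)\to Q_B(K)$, then $Q_n^*\to Q_B(K)$ a.s.*

**Proof.** *Step 1.* For active $i$ put
$$S_i=\mu_i(V_B(C_{k_i})),\qquad A_i=u_{R_i}(V_B(C_{k_i})),$$
and put $S_i=A_i=0$ otherwise. Given $X$, the pair $(\mu_i,R_i)$ is fixed and $B$ keeps its law. By (1), $\mathbb E(S_i-A_i)^2\le4^{-i}$. Summing over $i$ shows that
$$S_i-A_i\to0\quad\text{a.s.}\tag{10}$$

*Step 2.* Fix $k$ with $G\subseteq D_k$, and take $\delta$ from the hypothesis. Choose $i$ with $k_i=k$ and
$$G\subseteq\operatorname{Int}H_i,\qquad H_i\subseteq G+D_\delta.$$
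Then $V_{X+H_i}(C_k)\supseteq V_Z(C_k+D_\delta)$, so $i$ is a.s. active. By Proposition 3.1 it is ready at all large steps.

As $k$ can be arbitrarily large, $k_{i(n)}\to\infty$ a.s. Consequently $i(n)\to\infty$ and $R_{i(n)}\ge2^{i(n)}\to\infty$.

*Step 3.* For large $n$, the index $i=i(n)$ satisfies $G\subseteq D_{k_i}$. Hence $G\subseteq\widehat G_{n,k_i}\subseteq H_i$, and $\operatorname{supp}\mu_i\subseteq V_Z(C_{k_i})$. Since $V_Y(C_{k_i})=V_Z(C_{k_i})\cap V_B(C_{k_i})$, we get $Q_n^*=S_{i(n)}$.

For fixed $k$ and large $n$,
$$u_{R_{i(n)}}(V_B(K))\le A_{i(n)}\le u_{R_{i(n)}}(V_B(C_k)).$$
By the ergodic theorem, the two bounds tend a.s. to $Q_B(K)$ and $Q_B(C_k)$. Letting $k\to\infty$ gives $A_{i(n)}\to Q_B(K)$. Together with (10), this completes the proof. ∎

The lower bound and the estimator meet exactly.

**Theorem 5.3.** *Let $(X,G)$ be an ergodic background and $K$ a body. The following are equivalent.*

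1. *Some estimator, which may be designed with knowledge of $G$ and of the law of $X$, converges in probability to $Q_B(K)$ for every admissible $B$.*
2. *Every compact subset of $\operatorname{Int}K$ is visible in $X+G$.*
3. *The estimator (9), with $C_k=K\ominus D_{1/k}$, converges a.s. to $Q_B(K)$ for every admissible $B$.*

*The equivalence remains true if statement 1 is required only for admissible unions of disjoint equal balls.*

**Proof.** Clearly 3 implies 1. By Proposition 5.1, even the restricted form of 1 implies 2.

Assume 2. The set $C_k+D_{1/(2k)}$ is a compact subset of $\operatorname{Int}K$, so its free positions form an a.s. ample set, by Proposition 1.4. Proposition 1.1 gives $Q_B(C_k)\to Q_B(K)$. Proposition 5.2 now gives 3. ∎

For the whole hitting function the criterion is simpler, and $X$ need not be ergodic.

**Corollary 5.4.** *Let $(X,G)$ be a background. If $X$ a.s. has large holes, then for every compact $K$ and admissible $B$ the estimator (9), with $C_k=K$, converges a.s. to $Q_B(K)$. Otherwise there is a ball $K$ for which no estimator of $Q_B(K)$ is consistent for all admissible $B$.*

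**Proof.** In the first case $Z$ also has large holes, and Corollary 1.6 and Proposition 5.2 apply. In the second case $V_Z(D_r)=\emptyset$ with positive probability for some $r>0$. Apply Proposition 5.1 with $C=D_r$ and $K=D_{2r}$. ∎

In particular, (9) is strongly consistent in Example 4.2. Dropping ergodicity also lets us iterate, although the sets $\Theta_m$ need not be ergodic.

**Corollary 5.5.** *In (3), let $B_0,B_1,\dots$ be independent, stationary and ergodic. Let each $G_m$ be deterministic, compact and regular closed, with $0\in G_m=\Theta_m\ominus\check\Theta_{m-1}$ a.s. Then $\Theta_{m-1}$ a.s. has large holes if and only if $Q_{B_j}(D_r)>0$ for all $r>0$ and $j<m$. In that case every value $Q_{B_m}(K)$ has a strongly consistent estimator based on $\Theta_{m-1}$ and $\Theta_m$.*

**Proof.** Each $(\Theta_{j-1},G_j)$ is a background for which $B_j$ is admissible. If $Q_{B_j}(D_r)=0$, the open set $V_{B_j}(D_r)$ is a.s. empty. As $B_j\subseteq\Theta_{m-1}$ for $j<m$, the condition is necessary.

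Assume the condition. By ergodicity, $\Theta_0$ a.s. has large holes. Suppose $\Theta_{j-1}$ a.s. has large holes, where $j<m$. By Corollary 5.4, the estimator (9) at step $j$ tends a.s. to $Q_{B_j}(D_r)>0$. So $V_{\Theta_j}(D_r)\ne\emptyset$ a.s. for every $r$. Induction and Corollary 5.4 complete the proof. ∎

**Example 5.6** (A threshold below the size of the holes). Let $d=1$. Let $S\subseteq\mathbb Z$ be the stationary renewal process whose gaps are 1 or 2 with equal probability. With an independent uniform $\theta\in[0,1)$, put $X=\theta+S$ and $G=D_{1/4}$. Since $S$ is mixing, this is an ergodic background. The holes of $Z$ have lengths $\frac12$ and $\frac32$. So the law of the pictures determines $Q_B(D_r)$ for all $r<\frac34$.

If $r<\frac14$, a position of $D_r$ is free whenever a nearest site of $\theta+\mathbb Z$ is vacant. Bohr sets are unbounded and $S$ is mixing, so $D_r$ is visible.

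If $r>\frac14$, no position within $r-\frac14$ of $\theta+\frac12+\mathbb Z$ is free, because two adjacent sites are never both vacant. For $\theta$ near $\frac12$, these positions contain a fixed Bohr set, so $D_r$ is not visible.

By Theorem 5.3, for $r>0$ the value $Q_B(D_r)$ can be estimated for all admissible $B$ exactly when $r\le\frac14$.

**Example 5.7** (A thin background that defeats every body). Let $X$ consist of balls centred at the points of a uniformly shifted lattice $\theta+\mathbb Z^d$. Their radii are independent and equal to $2\rho$ or $4\rho$ with equal probability, where $0<\rho<\frac1{10}$. Let $G=D_\rho$. A translation that carries $X$ into $Z$ must carry large balls into large balls, so this is an ergodic background.

For any point $c$, the set $V_Z(\{c\})$ misses $\theta-c+\mathbb Z^d+D_{3\rho}$. With positive probability the latter contains a fixed Bohr set. Thus for no body $K$ can $Q_B(K)$ be estimated consistently over all admissible $B$. Yet $Z$ covers at most the fraction $|D_{5\rho}|$ of space, which is arbitrarily small.
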